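# A Volume-Free Convergence Proof for the Deep-Cut Ellipsoid Algorithm in Quasiconvex Min-Max Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Frenk, Gromicho, and Zhang for the central and deep-cut ellipsoid algorithm. The theorem concerns quasiconvex min-max location problems in $\mathbb R^s$, $s\ge2$, with an optimal solution in the interior of the starting ball. A single induction on a trace inequality replaces the enclosing-ellipsoid theorem, the localization lemma, and both volume comparisons of the original proof. For Lipschitz continuous objectives, it gives the depth-dependent rate from an explicit iteration onward, with the constant $1/\sqrt s$ where the volume comparison gives $2^{-1/s}$.

**Key Words.** Location theory, ellipsoid algorithm, deep cuts, quasiconvexity, rate of convergence.

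## 1. Introduction

Let $d_1,\dots,d_n$ be demand points in $\mathbb R^s$, $s\ge2$, and let $\mathcal G_1,\dots,\mathcal G_n$ be compact convex sets having the origin as an interior point. The distances from a facility at $x$ to the demand points form the vector $\gamma(x)\in\mathbb R^n_+$, whose components are the finite convex functions
$$\gamma_j(x):=\inf\{t>0: x-d_j\in t\mathcal G_j\}.$$
We consider the problem
$$(\mathrm P)\qquad \min_{x\in\mathbb R^s}\varphi(x),\qquad \varphi(x):=\max_{1\le i\le n}f_i(\gamma(x)).$$
Throughout, each $f_i$ is differentiable and quasiconvex on an open convex neighborhood of $\mathbb R^n_+$, and nondecreasing on $\mathbb R^n_+$.

Frenk, Gromicho, and Zhang (Ref. 1) solve (P) by an ellipsoid algorithm, started from a ball with an optimal solution in its interior. Their main result, Theorem 3.1, says that in an infinite run the best recorded value tends to the optimal value. For Lipschitz continuous $\varphi$, it also gives an eventual geometric error bound, which improves with the depth of every cut.

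Their proof quotes the enclosing property of the updated ellipsoid from Ref. 2, and the validity of the cuts and the determinant formula from Ref. 3. An induction then places a level set inside half of the current ellipsoid, and two volume comparisons finish the argument. This is more elementary than Goffin's earlier analysis of the convex case (Ref. 4). The volume comparison remains the method of recent expositions (Refs. 5 and 6), and it is the simplest earlier approach known to us.

The constant in the error bound needs a comment. In the text of Ref. 1 available to us, the theorem is stated with the factor $1/\sqrt s$, whereas the last inequality of its proof yields $2^{-1/s}$. The two agree for $s=2$, and the former is smaller for $s\ge3$. The discrepancy may be typographical. We prove the theorem with $1/\sqrt s$, so that both readings are covered.

Our proof uses no volumes. Let $a_m$ and $A_m$ be the center and the matrix of the $m$th ellipsoid. We show that, if a ball with center $x$ and radius $\rho$ lies far enough inside the starting ball and survives the first $m$ cuts, then
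$$\langle x-a_m,A_m^{-1}(x-a_m)\rangle+\rho^2\operatorname{tr}(A_m^{-1})<1. \tag{1}$$
For $\rho=0$, this is the usual statement that surviving points stay in the ellipsoid. For $\rho>0$, the arithmetic-geometric mean inequality turns it into both assertions of the theorem.

The tools have earlier sources. Todd (Ref. 7) observed that the new ellipsoid is obtained by combining the old quadratic inequality with the quadratic inequality of a slab. This was developed by Burrell and Todd (Ref. 8), and recently by Dadush, Végh, and Zambelli (Ref. 9). Comparing a trace with a determinant is familiar from Shor's analysis of space dilation methods (Ref. 10). The closest work in technique is that of Rodomanov and Nesterov (Ref. 11, Section 3), who use both devices to bound a gap function for methods that cut through the test point. Our contribution is the invariant (1), of which we know no earlier occurrence, and the resulting proof.

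Section 2 verifies the known facts that we need about one cut and one update, so that no result of Refs. 1–11 is assumed. Section 3 contains the algorithm and the convergence proof.

## 2. Properties of Cuts and Updates

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B$ for its open unit ball. The function $\varphi$ is continuous. It is also quasiconvex, since for $0\le\theta\le1$,
$$f_i(\gamma(\theta x+(1-\theta)y))\le f_i(\theta\gamma(x)+(1-\theta)\gamma(y))\le\max\{\varphi(x),\varphi(y)\}.$$
Put $I(x):=\{i:f_i(\gamma(x))=\varphi(x)\}$. By the chain rule, the directional derivative of $\varphi$ is
$$\varphi'(x;y)=\max_{i\in I(x)}\sum_{j=1}^n\frac{\partial f_i}{\partial z_j}(\gamma(x))\,\gamma_j'(x;y).$$
The set of stationary points,
$$\Gamma_\varphi:=\{x:\varphi'(x;y)\ge0\text{ for all }y\in\mathbb R^s\},$$
contains every optimal solution. The algorithm takes its cutting directions from the nonempty set
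$$\mathcal C(x):=\operatorname{conv}\Big(\bigcup_{i\in I(x)}\sum_{j=1}^n\frac{\partial f_i}{\partial z_j}(\gamma(x))\,\partial\gamma_j(x)\Big).$$
The partial derivatives are nonnegative, and every subgradient $\xi\in\partial\gamma_j(x)$ satisfies $\langle y,\xi\rangle\le\gamma_j'(x;y)$. Therefore,
$$\langle y,v\rangle\le\varphi'(x;y),\qquad v\in\mathcal C(x),\ y\in\mathbb R^s. \tag{2}$$
In particular, $0\notin\mathcal C(x)$ if $x\notin\Gamma_\varphi$.

The first lemma justifies the cuts. Its projection argument is due to Plastria (Ref. 12), and we use it in the local form of Ref. 1.

**Lemma 2.1.** Let $c\notin\Gamma_\varphi$, $v\in\mathcal C(c)$, and $g:=v/\|v\|$. If $\varphi(x)<\varphi(c)$, then $\langle c-x,g\rangle>0$. If in addition $x$ and $c$ lie in a ball $a_0+r\mathcal B$, and $\varphi$ has Lipschitz constant $L$ on $a_0+\sqrt2\,r\operatorname{cl}(\mathcal B)$, then
$$\varphi(c)-\varphi(x)\le L\langle c-x,g\rangle.$$

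**Proof.** If $\varphi(x)<\varphi(c)$, quasiconvexity gives $\varphi'(c;x-c)\le0$, and so $\langle c-x,g\rangle\ge0$ by (2). The inequality is strict because the set of such $x$ is open.

The point $z:=x+\langle c-x,g\rangle g$ satisfies $\langle c-z,g\rangle=0$, and hence $\varphi(z)\ge\varphi(c)$ by the first part. The component of $z-a_0$ along $g$ is that of $c-a_0$, and its component orthogonal to $g$ is that of $x-a_0$. Thus $\|z-a_0\|^2<2r^2$, and
$$\varphi(c)-\varphi(x)\le\varphi(z)-\varphi(x)\le L\|z-x\|=L\langle c-x,g\rangle.\qquad\square$$

We turn to the standard update (Ref. 2). Its data are a center $c$, a symmetric positive definite matrix $A$, a unit vector $g$, and a depth $0\le\alpha<1$. With $w:=\sqrt{\langle g,Ag\rangle}$, it reads
$$c_+:=c-\frac{\tau}{w}Ag,\qquad A_+:=\delta\Big(A-\frac{\sigma}{w^2}Agg^TA\Big), \tag{3}$$
where
$$\delta:=\frac{s^2(1-\alpha^2)}{s^2-1},\qquad \tau:=\frac{1+s\alpha}{s+1},\qquad \sigma:=\frac{2\tau}{1+\alpha}.$$
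These parameters satisfy
$$1-\sigma=\frac{(s-1)(1-\alpha)}{(s+1)(1+\alpha)},\qquad \delta(1-\sigma)=\frac{s^2(1-\alpha)^2}{(s+1)^2}=(1-\tau)^2, \tag{4}$$
and so $\lambda:=\sigma/(1-\sigma)$ is positive. The old ellipsoid is the set on which
$$p(x):=1-\langle x-c,A^{-1}(x-c)\rangle$$
is nonnegative, and $p_+$ is defined likewise from $c_+$ and $A_+$. Identity (6) below is Todd's observation (Ref. 7).

**Lemma 2.2.** The matrix $A_+$ is positive definite, and
$$\delta A_+^{-1}=A^{-1}+\frac{\lambda}{w^2}gg^T,\qquad \det A_+=\delta^s(1-\sigma)\det A. \tag{5}$$
Moreover, for $x\in\mathbb R^s$ and $t:=\langle c-x,g\rangle/w$,
$$\delta p_+(x)=p(x)+\lambda(t-\alpha)(1-t). \tag{6}$$

**Proof.** The product of $A_+/\delta$ and the positive definite matrix $A^{-1}+\lambda gg^T/w^2$ is $I+(\lambda-\sigma-\lambda\sigma)Agg^T/w^2=I$. The determinant follows from $\det(I-uv^T)=1-\langle u,v\rangle$.

Evaluating the quadratic forms in (5) at $x-c_+=(x-c)+\tau Ag/w$ gives
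$$\delta p_+(x)-p(x)=\delta-1+t^2-\frac{(t-\tau)^2}{1-\sigma}.$$
This quadratic in $t$ has leading coefficient $-\lambda$. It vanishes at $t=1$ by (4), and its roots add up to $2\tau/\sigma=1+\alpha$. Hence it equals $\lambda(t-\alpha)(1-t)$. $\square$

## 3. Ellipsoid Algorithm and Its Convergence

As in Ref. 1, the algorithm needs a starting ball.

**Assumption 3.1.** We are given $a_0\in\mathbb R^s$ and $r>0$ such that $a_0+r\mathcal B$ contains an optimal solution $x^*$ of (P).

Given the centers $a_0,\dots,a_m$, the best recorded value is
$$l_m:=\min\{\varphi(a_k):k\le m,\ a_k\in a_0+r\mathcal B\}.$$
The sequence $l_m$ is nonincreasing and bounded below by $\varphi(x^*)$. Unless it stops at $a_m$, the algorithm selects a halfspace
$$\mathcal H_m:=\{x:\langle a_m-x,g_m\rangle\ge h_m\},\qquad \|g_m\|=1,\quad h_m\ge0,$$
with the property
$$\{x\in a_0+r\mathcal B:\varphi(x)<l_m\}\subseteq\mathcal H_m. \tag{7}$$
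The cuts of Ref. 1, written with unit normals, are the following.

**Case 1.** Objective cut, $a_m\in a_0+r\mathcal B$. Take $g_m:=v/\|v\|$ for any $v\in\mathcal C(a_m)$. The central cut has $h_m:=0$. If a Lipschitz constant $L>0$ of $\varphi$ on $a_0+\sqrt2\,r\operatorname{cl}(\mathcal B)$ is available, one may use the deep cut $h_m:=(\varphi(a_m)-l_m)/L$. Since $l_m\le\varphi(a_m)$, Lemma 2.1 gives (7) for either choice.

**Case 2.** Norm cut, $a_m\notin a_0+r\mathcal B$. Take $g_m:=(a_m-a_0)/\|a_m-a_0\|$ and $h_m:=\|a_m-a_0\|-r$. Then $\mathcal H_m=\{x:\langle x-a_0,g_m\rangle\le r\}$, which contains the whole starting ball.

**Algorithm 3.1.**

Step 0. Start from $a_0$, with $A_0:=r^2I$ and $m:=0$.

Step 1. Stop if $a_m$ is a stationary point in $a_0+r\mathcal B$.

Step 2. Select $\mathcal H_m$ as above. Put $w_m:=\sqrt{\langle g_m,A_mg_m\rangle}$ and $\alpha_m:=h_m/w_m$.

Step 3. Apply (3) to $(a_m,A_m,g_m,\alpha_m)$ to obtain $(a_{m+1},A_{m+1})$. Increase $m$ by one and go to Step 1.

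We denote by $p_m$, $\delta_m$, $\lambda_m$ the quantities of Section 2 at iteration $m$. The Cauchy–Schwarz inequality gives $\langle a_m-y,g_m\rangle\le w_m\sqrt{1-p_m(y)}$, and so
$$p_m(y)>0\quad\text{implies}\quad\langle a_m-y,g_m\rangle<w_m. \tag{8}$$

We can now prove (1). The idea is that the two linear factors in (6) measure the distances from $x$ to the two sides of a slab. If the slab contains a ball of radius $\rho$ around $x$, their product pays for the rank-one increase of the trace in (5).

**Lemma 3.1.** Suppose that $m$ updates have been made, with depths in $[0,1)$. If $x\in\mathbb R^s$ and $\rho\ge0$ satisfy

(i) $\|x-a_0\|+\sqrt s\,\rho<r$,

(ii) $x+\rho\operatorname{cl}(\mathcal B)\subseteq\mathcal H_k$ for every $k<m$,

then $p_m(x)>\rho^2\operatorname{tr}(A_m^{-1})$.

**Proof.** We use induction on $m$, for all pairs $(x,\rho)$ at once. For $m=0$, the claim is $\|x-a_0\|^2+s\rho^2<r^2$, which follows from (i).

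Let $(x,\rho)$ satisfy the hypotheses for $m+1$, and put $t:=\langle a_m-x,g_m\rangle/w_m$. Since $x+\rho g_m\in\mathcal H_m$, we have
$$t-\alpha_m\ge\rho/w_m.$$
The induction hypothesis for the pair $(x-\rho g_m,0)$ gives $p_m(x-\rho g_m)>0$, and so, by (8),
$$1-t>\rho/w_m.$$
Using (6), the induction hypothesis for $(x,\rho)$, and the trace of (5), we obtain
$$\delta_mp_{m+1}(x)\ge p_m(x)+\frac{\lambda_m\rho^2}{w_m^2}>\rho^2\Big(\operatorname{tr}(A_m^{-1})+\frac{\lambda_m}{w_m^2}\Big)=\delta_m\rho^2\operatorname{tr}(A_{m+1}^{-1}).\qquad\square$$

The condition on the depths holds automatically. Indeed, suppose that it holds for the first $m$ updates and that the algorithm does not stop at $a_m$. No center visited in $a_0+r\mathcal B$ is stationary, so $\varphi(x^*)<l_m$. By (7), $x^*$ lies in $\mathcal H_0,\dots,\mathcal H_m$. The lemma with $\rho=0$ and (8) give $h_m\le\langle a_m-x^*,g_m\rangle<w_m$, that is, $0\le\alpha_m<1$. Hence the algorithm is well defined.

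To state the theorem of Frenk, Gromicho, and Zhang, put
$$a:=(s^2-1)/s^2,\qquad b:=\sqrt[s]{(s+1)/(s-1)}.$$
Bernoulli's inequality gives $a^s\ge1-1/s$. Thus $(ab)^s\ge1+1/s$, and $ab>1$.

**Theorem 3.1.** Let Assumption 3.1 hold, and suppose that Algorithm 3.1 does not stop. Then $l_m\downarrow\varphi(x^*)$. If moreover $\varphi$ has Lipschitz constant $L$ on $a_0+\sqrt2\,r\operatorname{cl}(\mathcal B)$, then
$$0\le l_m-\varphi(x^*)\le\frac{Lr}{\sqrt s}\Big(\frac1{\sqrt{ab}}\Big)^m\prod_{k=0}^{m-1}\sqrt{1-\alpha_k^2}\;\sqrt[2s]{\frac{1-\alpha_k}{1+\alpha_k}} \tag{9}$$
for all $m\ge m_0$, where $m_0$ is the least integer such that $(ab)^{-m_0/2}<1-\|x^*-a_0\|/r$.

**Proof.** Put $R_m:=(\det A_m)^{1/(2s)}$. By (4) and (5),
$$R_m=r(ab)^{-m/2}\prod_{k=0}^{m-1}\sqrt{1-\alpha_k^2}\;\sqrt[2s]{\frac{1-\alpha_k}{1+\alpha_k}}\le r(ab)^{-m/2}.$$
Let $m\ge m_0$ and $\rho:=R_m/\sqrt s$. The pair $(x^*,\rho)$ satisfies condition (i) of Lemma 3.1. It violates the conclusion, because the arithmetic-geometric mean inequality for the eigenvalues of $A_m^{-1}$ gives
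$$\rho^2\operatorname{tr}(A_m^{-1})\ge s\rho^2/R_m^2=1\ge p_m(x^*).$$
Hence (ii) fails: some $y_m\in x^*+\rho\operatorname{cl}(\mathcal B)$ lies outside some $\mathcal H_k$ with $k<m$. By (i), $y_m\in a_0+r\mathcal B$, and so (7) gives $\varphi(y_m)\ge l_k\ge l_m$. Thus
$$0\le l_m-\varphi(x^*)\le\varphi(y_m)-\varphi(x^*),\qquad \|y_m-x^*\|\le R_m/\sqrt s.$$
Since $R_m\to0$, continuity of $\varphi$ gives the first assertion. The Lipschitz condition gives (9). $\square$

We close with two remarks. First, the proof uses nothing about the cuts except $h_m\ge0$ and (7). It therefore covers any mixture of central and deep cuts, and any other cuts with these two properties.

Second, the volume argument is also brief once the enclosing property and the localization lemma are granted, but it does not reach the constant in (9). It uses only the inclusion of a ball of radius $\rho$ in half of the current ellipsoid. Half of the unit ball contains a ball of radius $1/2$, so for $s\ge5$ this inclusion alone cannot imply $\rho\le R_m/\sqrt s$. Lemma 3.1 carries the term $\rho^2\operatorname{tr}(A_m^{-1})$ through the induction that is needed anyway to keep $x^*$ inside the ellipsoids. This removes the volume step and gives the smaller constant.
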